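# On the Price of Depth in Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many block evaluations are needed to train a network with $d$ parameters and $p$ blocks by forward computation alone. Grouping zeroth-order (ZO) perturbations by block divides the variance by $p$ but multiplies the cost by the same order, so the total work remains proportional to $dp$. We show that this cancellation is unavoidable for methods that read only the loss, and that it disappears when activations are also read. For networks whose blocks satisfy mean-square Lipschitz bounds, the optimal complexity of stochastic convex training is proportional to $d\log p$. The upper bound comes from SKAZO, an unbiased estimator that recovers adjoints from a forward sketch. A matching lower bound holds for every forward-only method. We also give a variant that stores $O(\log p)$ activations and reduces the depth dependence of grouped MEAZO from linear to polylogarithmic on smooth nonconvex objectives.

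## 1 Introduction

ZO methods fine-tune large models without a backward pass (Malladi et al., 2023). Their theory counts evaluations of the loss, whereas their running time is spent on evaluations of individual blocks. The two counts differ once a method uses the layered structure of the network.

Dbouk et al. (2026) do so in grouped MEAZO, which perturbs each of the $p$ decoder blocks separately and keeps one adaptive scalar per block. Even with cached prefixes, $q$ perturbations per block take about $qp^2$ block evaluations. They report that grouping saves optimization steps but does not save FLOPs.

We ask whether this is a law: **must forward-only training pay for the whole depth of the network for every direction that it learns?** The classical lower bounds (Duchi et al., 2015) do not decide this, because a forward pass reveals activations as well as a loss. Perturbing the activations themselves (Cao et al., 2026) replaces $d$ by the activation dimension, which is often larger.

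The answer is that depth costs a logarithm. Suppose that the loss is Lipschitz in each activation and that each activation is Lipschitz in the parameters of each block, both in mean square. Let $G$ be the resulting scale of the gradient. Reaching error $\delta$ on a convex objective over a ball of radius $R$ then takes

$$\Theta\big(d\log p\cdot G^2R^2/\delta^2\big)$$

block evaluations in the worst case, against $\Theta(dp\cdot G^2R^2/\delta^2)$ from loss values alone. The blocks need not be residual, invertible or nonexpansive, and the upper bound does not depend on their width.

We attain this rate with a **sk**etched-**a**djoint **z**eroth-**o**rder (SKAZO) estimator. The result extends, with matching bounds, to every effective rank of the Jacobians. Since SKAZO is memory intensive, we also construct a logarithmic-memory replacement for the grouped estimator.

## 2 Problem Setup and Notation

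**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. For symmetric $S$, the matrix $S_+$ is obtained by setting its negative eigenvalues to zero. To split intervals evenly, we take $p\ge2$ to be a power of two and put $\Lambda=\log_2p$.

**Setup.** The parameters are $x=(x_1,\dots,x_p)$, with $x_k\in\mathbb R^m$ and $d=mp$. A sample $\xi$ determines an input $h_0$, and

$$h_k=\phi_k(h_{k-1},x_k;\xi)\in\mathbb R^n,\qquad f(x;\xi)=\psi(h_p;\xi),\qquad F(x)=\mathbb E_\xi f(x;\xi).$$

Let $J_k$ and $P_k$ be the Jacobians of $\phi_k$ in its activation and in its parameters. The *sensitivities* and *adjoints* are

$$A_{k,j}=J_k\cdots J_{j+1}P_j\quad(j\le k),\qquad c_p=\nabla\psi(h_p),\qquad c_{k-1}=J_k^\top c_k.$$

The blocks of $g=\nabla f(x;\xi)$ satisfy

$$g_j=P_j^\top c_j=A_{k,j}^\top c_k\qquad(k\ge j).\tag{1}$$

**Definition 2.1 (Forward-Only Method).** A *call* evaluates one $\phi_k$, or $\psi$, at chosen arguments, on a fresh or previously used sample. A forward-only method sees only the inputs $h_0$ and the outputs of its calls. It may be randomized and adaptive, and its cost is the expected number of calls.

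A *loss-only* method sees only values of $f$. We allow it to cache: an evaluation costs $p-j$ if its sample and first $j$ parameter blocks agree with an earlier evaluation.

**Finite Differences.** Two calls give a central difference of a block at scale $\varepsilon$. We assume that the Jacobians of $\phi_k$ and $\psi$ are bounded by $C_\xi\ge1$ and are $C_\xi$-Lipschitz within distance one of the unperturbed arguments. We also assume a known finite bound on $\mathbb EC_\xi^{2p+2}$. This bound affects only the choice of $\varepsilon$. Theorem 4.5 uses a positive $\varepsilon$. The other upper bounds are stated in the limit $\varepsilon\to0$.

## 3 Grouping and Depth

The grouped estimator draws $u_{j,i}\sim\mathcal N(0,I_m)$ for $i\le q$ and computes the *projected gradients* $\langle g_j,u_{j,i}\rangle$. Its $j$-th block is $\frac1q\sum_i\langle g_j,u_{j,i}\rangle u_{j,i}$.

Its second moment is $(1+\frac{m+1}q)\|g\|^2$, and it costs about $qp^2$ calls. Without grouping, these quantities are $(1+\frac{d+1}q)\|g\|^2$ and about $2qp$. For $q\le m$, the product is of order $dp\|g\|^2$ in both cases. Better caching cannot change this.

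**Proposition 3.1 (Exact Grouping Is Quadratic).** *Fix $q\le m$ linearly independent directions in each block. There is a distribution over linear networks on which every method making fewer than $qp(p-1)/2$ calls has probability zero of returning all projected gradients exactly.*

The proof is in Appendix C.1. An optimizer, however, needs only unbiased estimates, and these can be much cheaper.

## 4 SKAZO

**Design Intuition.** By (1), all perturbations reaching block $k$ affect the loss through the same vector $c_k$. If many of them point in a common direction, that direction needs to be propagated only once. If they are spread out, a single bounded vector cannot correlate strongly with all of them. We therefore propagate only the dominant directions.

**Update Rule.** For a threshold $\theta>0$, define the *sketch*

$$S_0=0,\qquad S_k=\big(J_kS_{k-1}J_k^\top+P_kP_k^\top-\theta I\big)_+.\tag{2}$$

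Given the $P_k$, this requires measuring $J_k$ only on the range of $S_{k-1}$. We also measure $c_p$ on the range of $S_p$. In total we take $\sum_k\operatorname{rank}S_k$ directional derivatives. They give linear equations in the unknowns $z=(z_1,\dots,z_p)$:

$$\begin{aligned}\langle z_{k+1},J_{k+1}t\rangle&=\langle z_k,t\rangle&&\text{for }t\in\operatorname{range}S_k,\ k<p,\\ \langle z_p,t\rangle&=\langle c_p,t\rangle&&\text{for }t\in\operatorname{range}S_p.\end{aligned}\tag{3}$$

The true adjoints $c=(c_1,\dots,c_p)$ solve them. Algorithm 1 takes the solution of least norm and removes its bias by randomizing the threshold.

**Algorithm 1: SKAZO** (input: $x,\xi,\theta$)

1. Run one forward pass, and measure each $P_k$ column by column.
2. Draw an integer $\ell\ge1$ with probability $2^{-\ell}$.
3. For $i=0,\dots,\ell$:
   - Run (2) with threshold $\theta_i=2^{-i}\theta$ and record the equations (3).
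   - Let $z^{(i)}$ minimize $\sum_k\|z_k\|^2$ subject to all equations recorded so far.
   - Set $g^{(i)}_k=P_k^\top z^{(i)}_k$ for every $k$.
4. Return $\tilde g=g^{(0)}+2^\ell\big(g^{(\ell)}-g^{(\ell-1)}\big)$.

### 4.1 Theoretical Guarantees

**Assumption 4.1 (Stability).** There are $G>0$ and $1\le\rho\le d$ such that, for every feasible $x$ and all $1\le j\le k\le p$,

$$\mathbb E\|c_k\|^2\le1,\qquad \mathbb E\|A_{k,j}\|_F^2\le\frac{\rho G^2}{p},\qquad \mathbb E\|g\|^2\le G^2.$$

The first bound fixes the units of the activations, and $\rho$ plays the role of an effective rank. The main example is a *blockwise Lipschitz* network, for which $\|c_k\|\le1$ and $\|A_{k,j}\|\le G/\sqrt p$. Such a network satisfies the assumption with $\rho=m$, without any low-rank hypothesis.

The analysis rests on two deterministic facts, valid for arbitrary $J_k$ and $P_k$.

**Accuracy of the Sketch.** Whatever the equations leave undetermined has little effect on the gradient.

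**Theorem 4.2 (Sketch Accuracy).** *If $z$ solves (3) with $c_p$ replaced by zero, then*

$$\sum_k\|P_k^\top z_k\|^2\le\theta\sum_k\|z_k\|^2.$$

**Size of the Sketch.** If all $\|J_k\|\le1$, taking traces in (2) bounds the ranks. In general this fails, because a block can restore the trace that shrinkage removed. We instead weight each perturbation by the distance that it has travelled.

**Theorem 4.3 (Sketch Rank).** *For $\tau\ge1$, let $\nu_k$ be the number of eigenvalues exceeding $\theta/2$ of*

$$\Sigma_k=\sum_{j\le k}\frac{A_{k,j}A_{k,j}^\top}{\tau+k-j}.$$

*Then $\sum_k\operatorname{rank}S_k\le d\tau+2\sum_k\nu_k$.*

Both theorems are proved in Appendix C.2. Together they give a guarantee for each individual network and sample.

**Theorem 4.4 (SKAZO).** *For fixed $x$ and $\xi$, Algorithm 1 satisfies*

$$\mathbb E\tilde g=g,\qquad \mathbb E\|\tilde g-g\|^2\le2\theta\sum_k\|c_k\|^2.$$

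*For every $\tau\ge1$, its cost is at most*

$$11d\tau+\frac{32}{\theta}\sum_{j\le k}\frac{\|A_{k,j}\|_F^2}{\tau+k-j}.$$

**Optimal Complexity.** The harmonic sum above turns out to be necessary. Define

$$W=d+\rho p\,\ln\big(1+\min\{p,\,d/\rho\}\big).$$

**Theorem 4.5 (Price of Depth).** *Consider networks satisfying Assumption 4.1 for which $F$ is convex on the ball $\|x\|\le R$. The task is to return a point of this ball with expected error at most $\delta\le GR$.*

*(a) Projected SGD with SKAZO does so at cost $O(WG^2R^2/\delta^2)$, for every $n$.*

*Suppose further that $n>d$ and $\delta\le GR\sqrt{\rho/d}/32$.*

*(b) Every forward-only method that solves the task on this class has worst-case cost $\Omega(WG^2R^2/\delta^2)$.*

*(c) Every loss-only method that does so has worst-case cost $\Omega(dpG^2R^2/\delta^2)$.*

*All implied constants are universal.*

The proofs are in Appendices C.3 and C.4.

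**Remark 4.6.** For $\rho=m$ we have $W\asymp d\log p$, and the hard networks obey the blockwise Lipschitz bounds in mean square. For $\rho\le m/\ln p$ we have $W\asymp d$, so depth is free. The familiar factor $dp$ is optimal only when $\rho\asymp d$.

The condition $n>d$ is natural for LoRA. In the Llama-3.2 1B setup of Dbouk et al. (2026), it holds once sequences exceed about a hundred tokens.

### 4.2 Grouped ZO with Logarithmic Memory

We now return to the projected gradients used by MEAZO. We cut the network in half, fit a linear function to replace its second half, and recurse. In Algorithm 2, $\chi$ is a *readout* applied to $h_b$. The initial invocation is Bisect$(0,p,\psi)$.

**Algorithm 2: Bisect**$(a,b,\chi)$ (current activation $h_a$, sample count $M$)

1. If $b=a+1$, output the central differences of $\chi(\phi_b(h_a,\cdot))$ at $x_b$ along $u_{b,1},\dots,u_{b,q}$. Advance the current activation to $h_b$ and return.
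2. Set $k=(a+b)/2$, $\lambda=p/(3\rho G^2(k-a))$ and $z^0=0$.
3. For $i=0,\dots,M-1$:
   - Draw a fresh standard Gaussian perturbation $u$ of blocks $a+1,\dots,k$.
   - Run blocks $a+1,\dots,b$ at $x\pm\varepsilon u$. Let $t$ and $y$ be the central differences of $h_k$ and $\chi(h_b)$.
   - Set $z^{i+1}=z^i-\lambda(\langle z^i,t\rangle-y)\,t$.
4. Put $\bar z=\frac1M\sum_{i<M}z^i$. Run Bisect$(a,k,\langle\bar z,\cdot\rangle)$ and then Bisect$(k,b,\chi)$.

Only weights are perturbed, so the perturbations can be regenerated from seeds. Apart from its $pq$ scalar outputs, the procedure stores $\Lambda+O(1)$ vectors of activation size.

**Theorem 4.7 (Grouping at Near-Linear Cost).** *Suppose that Assumption 4.1 holds, with the bound on $\|A_{k,j}\|_F^2$ valid for every $\xi$.*

*(a) Algorithm 2 makes at most $2(p+1)(q+M\Lambda)+p$ calls. It outputs $\langle\bar g_j,u_{j,i}\rangle$, where $\bar g$ is independent of the $u_{j,i}$ and*

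$$\mathbb E\|\bar g-g\|^2\le\frac{3\rho G^2\Lambda}{2M}.$$

*(b) A debiased version has cost $O(p(q+\rho\Lambda^4))$ and the same order of memory. It outputs $\tilde a_{j,i}=\langle\tilde g_j,u_{j,i}\rangle$, where $\tilde g$ is independent of the $u_{j,i}$, $\mathbb E[\tilde g\mid\xi]=g$ and $\mathbb E\|\tilde g-g\|^2\le G^2$.*

With these outputs, grouped MEAZO with stability constant $G$ and no bias correction reads

$$\gamma_j=\frac1q\sum_i\tilde a_{j,i},\qquad \hat g_j=\frac1q\sum_i\tilde a_{j,i}u_{j,i},$$

$$v_j\leftarrow\beta v_j+(1-\beta)\gamma_j^2,\qquad x_j\leftarrow x_j-\frac{\eta\,\hat g_j}{\sqrt{v_j}+G},$$

starting from $v_j=0$.

**Corollary 4.8 (Grouped MEAZO).** *In the setting of Theorem 4.7, let $F$ be $L$-smooth on $\mathbb R^d$, let $F(x^0)-\inf F\le\Delta$, and let $\delta<\|\nabla F(x^0)\|$. For suitable $q,\eta,\beta$, a uniformly chosen iterate satisfies $\mathbb E\|\nabla F\|\le\delta$ at total cost*

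$$O\big((d+\rho p\Lambda^4)\,G^2L\Delta/\delta^4\big).$$

For blockwise Lipschitz networks the leading factor is $d\log^4p$. With exact grouping, the same analysis gives $dp$. The proofs are in Appendices C.5 and C.6.

## 5 Discussion and Future Work

Related work is reviewed in Appendix A. Our lower bounds show that the cancellation observed by Dbouk et al. (2026) is forced, in the worst case, by computing projected gradients exactly or by reading only the loss. Without these restrictions, the price of depth is logarithmic.

These are worst-case results in exact arithmetic, and we report no experiments. Theorem 4.5 does not count the substantial linear algebra in SKAZO. Algorithm 2 needs only vector operations, but the constants in its debiased version make the gain asymptotic in $p$. Both gains require $\rho\ll d$, and we have not measured $\rho$ in language models. It remains open whether $W$ is attainable with logarithmic memory, and whether it is also the optimal factor for nonconvex objectives.

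## A Related Work

### A.1 Forward-Only Gradient Estimation

Duchi et al. (2015) established the optimal order $dG^2R^2/\delta^2$ of loss evaluations under two-point feedback. Blockwise perturbation (Zhang et al., 2024) and prefix reuse (Chen et al., 2024; Dbouk et al., 2026) are loss-only techniques, so Theorem 4.5(c) applies to them.

The closest work on depth is that of Cao et al. (2026), who bisect the network and perturb every neuron at each cut. Their cost for propagating the error signal is $O(np\log p)$ in our notation. Algorithm 2 uses the same recursion pattern, but its cost does not involve $n$. Learned substitutes for adjoints appear in Jaderberg et al. (2017), and Lansdell et al. (2020) fit them from perturbations.

Unbiased low-rank forward differentiation has been developed for recurrent networks (Tallec and Ollivier, 2018; Mujika et al., 2018; Benzing et al., 2019). There, optimality concerns a single compression step, and uniform variance bounds assume contraction. Abbas et al. (2023) obtain an analogous reduction from quadratic to near-linear cost for quantum circuits, whose layers are known unitaries.

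### A.2 Techniques

The shrinkage in (2) is that of Frequent Directions (Liberty, 2013), applied at a fixed rate as in Lossy Counting (Manku and Motwani, 2002). The space bound for Lossy Counting also comes from a harmonic sum over ages. Theorem 4.3 is a matrix counterpart that allows arbitrary linear maps between updates.

Our debiasing uses the single-term estimator of Rhee and Glynn (2015). Inequality (6) is a mean-square form of the energy inequality of Hassibi et al. (1996). Lemma B.1 is the standard Assouad argument for adaptive measurements (Arias-Castro et al., 2013; Duchi et al., 2015).

## B General Definitions and Lemmas

**Lemma B.1 (Linear Measurements).** *Let $y_1,y_2,\dots$ be independent $\mathcal N(\mu s,I_K)$ vectors, with $s\in\{\pm1\}^K$ unknown. A method adaptively observes linear functionals, each of one vector, and returns $\hat x$ with $\|\hat x\|\le R$. Suppose that its expected number of observations is at most $K/(4\mu^2)$ for every $s$. Then for some $s$, its expected error on $F_s(x)=\gamma\langle s,x\rangle/\sqrt K$ is at least $\gamma R/8$.*

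*Proof.* Orthonormalize the functionals applied to each vector, discarding redundant ones. Given the past, observation $t$ has law $\mathcal N(\mu\langle w_t,s\rangle,1)$ for a known unit vector $w_t$.

Let $s^{(i)}$ be $s$ with coordinate $i$ flipped. The chain rule for the laws of the transcripts gives

$$\sum_i\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_{s^{(i)}})=2\mu^2\,\mathbb E_s\sum_t\sum_iw_{t,i}^2\le K/2.$$

By Pinsker's and Jensen's inequalities, the total variation distance averaged over $i$ is at most $1/2$. For uniform $s$, the fraction $\varphi$ of coordinates with $s_i\hat x_i\ge0$ therefore has mean at least $1/4$. By Cauchy–Schwarz, the error is at least $\gamma R(1-\sqrt{1-\varphi})\ge\gamma R\varphi/2$. ∎

**Lemma B.2 (Finite Differences).** *For $\varepsilon\le(n+m)^{-1/2}$, Algorithm 1 can be implemented with central differences so that it coincides with the exact algorithm on data $(J_k',P_k',c_p')$ that do not depend on $\ell$. The resulting $A_{k,j}',c_k',g'$ differ from $A_{k,j},c_k,g$ by $O(\varepsilon)$ in $L^2(\xi)$, uniformly in $x$.*

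*Proof.* At each block and at the head, orthonormalize the requested activation directions across all thresholds. Take a difference only along each new unit vector, and extend linearly. Given $x$ and $\xi$, the requests for $i=0,1,\dots$ form a deterministic sequence, which $\ell$ only truncates.

Define $J_k'$ to equal the central difference on the at most $n$ unit vectors in this sequence, and to equal $J_k$ on their orthogonal complement. Define $P_k'$ and $c_p'$ likewise. Every answer is exact for these data.

Each difference has error at most $\varepsilon C_\xi/2$, so each matrix changes by at most $\varepsilon\sqrt{n+m}\,C_\xi$. Each quantity in the statement is a product of at most $p+1$ such matrices. It therefore changes by at most $(p+1)\varepsilon\sqrt{n+m}\,(2C_\xi)^{p+1}$ in operator norm. ∎

**Definition B.3 (Reader Network).** The activation has slots $(h^0,h^1,\dots,h^p)\in\mathbb R\times(\mathbb R^m)^p$, initially zero. Block $k$ overwrites $h^k$ with $\alpha x_k$, adds $\sum_{1\le j<k}\langle w_{k,j},h^j\rangle$ to $h^0$, and preserves the other slots. The loss is $h^0/2$.

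For this network, direct differentiation gives

$$\begin{aligned}g_j&=\frac\alpha2\sum_{l>j}w_{l,j},\\ \|c_k\|^2&=\frac14\Big(1+\sum_{j\le k}\Big\|\sum_{l>k}w_{l,j}\Big\|^2\Big),\\ \|A_{k,j}\|_F^2&=\alpha^2\Big(m+\Big\|\sum_{j<l\le k}w_{l,j}\Big\|^2\Big).\end{aligned}\tag{4}$$

The last formula gives $\|A_{k,j}\|^2$ when $m$ is replaced by $1$. A call to block $k$ reveals one chosen linear functional of $w_k=(w_{k,j})_{j<k}$ and nothing else. A call to the head reveals nothing.

## C Omitted Proofs and Derivations

### C.1 Proof of Proposition 3.1

Take a reader network with $\alpha=2$ and independent standard Gaussian $w_{k,j}$. Let $V_k$ be the span of the functionals applied to $w_k$. Given the transcript, the $w_k$ are independent Gaussians whose covariances are the projections onto $V_k^\perp$.

With fewer than $\sum_kq(k-1)$ calls, some $V_k$ has dimension below $q(k-1)$. It then misses some direction $u_{j,i}$, placed in slot $j<k$. The projected gradient $\sum_{l>j}\langle w_{l,j},u_{j,i}\rangle$ has a nondegenerate conditional Gaussian law, so it is guessed with probability zero. ∎

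### C.2 Proofs of Theorems 4.2 and 4.3

*Proof of Theorem 4.2.* By (3), $J_k^\top z_k-z_{k-1}$ is orthogonal to the range of $S_{k-1}$. Hence

$$z_k^\top J_kS_{k-1}J_k^\top z_k=z_{k-1}^\top S_{k-1}z_{k-1},$$

where both sides are zero for $k=1$. Since $S_+\succeq S$, equation (2) gives

$$\|P_k^\top z_k\|^2\le\theta\|z_k\|^2+z_k^\top S_kz_k-z_{k-1}^\top S_{k-1}z_{k-1}.$$

Sum over $k$ and use $S_pz_p=0$. ∎

*Proof of Theorem 4.3.* Write $r_k=\operatorname{rank}S_k$ and

$$X_k=[A_{k,1},\dots,A_{k,k}]=[J_kX_{k-1},P_k].$$

Let $T_k$ be block diagonal, with $j$-th block $(\tau+k-j)I_m$. Then $\Sigma_k=X_kT_k^{-1}X_k^\top$.

**Step 1: Lifting the sketch to parameter space.** We construct $Y_k\in\mathbb R^{km\times r_k}$ such that $\|Y_k\|\le1$ and $S_k=X_kY_kY_k^\top X_k^\top$, starting from an empty $Y_0$.

Given $Y_{k-1}$, put $Z=\operatorname{diag}(Y_{k-1},I_m)$. Then

$$X_kZZ^\top X_k^\top=J_kS_{k-1}J_k^\top+P_kP_k^\top.$$

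Take a singular value decomposition $X_kZ=\sum_i\sigma_ia_ib_i^\top$ in decreasing order. We have $\sigma_i^2>\theta$ exactly when $i\le r_k$. Let $Y_k$ have the columns $\sqrt{1-\theta/\sigma_i^2}\,Zb_i$ for $i\le r_k$. Both required properties follow.

**Step 2: A potential.** Set $\Phi_k=\operatorname{tr}(Y_k^\top T_kY_k)$. Since $T_k=\operatorname{diag}(T_{k-1}+I,\tau I_m)$ and $\|Y_{k-1}\|_F^2\le r_{k-1}$,

$$\operatorname{tr}(Z^\top T_kZ)\le\Phi_{k-1}+r_{k-1}+m\tau.$$

Let $B$ have the columns $Zb_i/\sigma_i$ for $i\le r_k$. As the $b_i$ are orthonormal,

$$\operatorname{tr}(Z^\top T_kZ)\ge\sum_{i\le r_k}b_i^\top Z^\top T_kZb_i=\Phi_k+\theta\operatorname{tr}(B^\top T_kB).$$

**Step 3: Counting eigenvalues.** The matrix $X_kB$ has orthonormal columns. Let $E$ be the span of the eigenvectors of $B^\top T_kB$ with eigenvalue below $2/\theta$. For nonzero $v\in E$, the vector $w=T_k^{1/2}Bv$ satisfies

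$$\|X_kT_k^{-1/2}w\|^2=\|v\|^2>\tfrac\theta2\|w\|^2.$$

The map $v\mapsto w$ is injective, so the Courant–Fischer theorem gives $\dim E\le\nu_k$. Thus $\theta\operatorname{tr}(B^\top T_kB)\ge2(r_k-\nu_k)$, and Step 2 yields

$$\Phi_k+2r_k\le\Phi_{k-1}+r_{k-1}+m\tau+2\nu_k.$$

Sum over $k$, using $\Phi_0=r_0=0$ and $\Phi_p\ge0$. ∎

### C.3 Proof of Theorem 4.4

**Step 1: Mean and variance.** Let $\mathcal N_i$ be the space of solutions of the homogeneous equations recorded through threshold $\theta_i$. These spaces decrease with $i$. Since $c$ solves (3), the vector $z^{(i)}$ is the orthogonal projection of $c$ onto $\mathcal N_i^\perp$.

The increments $z^{(i)}-z^{(i-1)}$ are therefore mutually orthogonal, their squared norms sum to at most $\|c\|^2$, and the $i$-th lies in $\mathcal N_{i-1}$. By Theorem 4.2,

$$\mathbb E\|\tilde g-g^{(0)}\|^2=\sum_{i\ge1}2^i\|g^{(i)}-g^{(i-1)}\|^2\le\sum_{i\ge1}2^i\theta_{i-1}\|z^{(i)}-z^{(i-1)}\|^2\le2\theta\|c\|^2.$$

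Applying the same theorem to $c-z^{(i)}\in\mathcal N_i$ gives $\|g-g^{(i)}\|^2\le\theta_i\|c\|^2\to0$. The series for $\mathbb E\tilde g$ thus telescopes to $g$. The variance is at most the second moment about $g^{(0)}$.

**Step 2: Cost.** Threshold $\theta_i$ is used with probability at most $2^{1-i}$. For any $\lambda\ge0$,

$$\sum_{i\ge0}2^{1-i}\,\mathbf 1\{\lambda>\theta_i/2\}\le8\lambda/\theta.$$

Apply this to every eigenvalue of every $\Sigma_k$. By Theorem 4.3, the sketches take at most $4d\tau+\frac{16}\theta\sum_k\operatorname{tr}\Sigma_k$ directional derivatives in expectation. Each costs two calls, and line 1 costs $p+2d\le3d\tau$. ∎

### C.4 Proof of Theorem 4.5

Throughout, let $\tau=\max\{1,\rho/m\}$, so that $W=d+\rho p\ln(1+p/\tau)$.

**Step 1: The upper bound.** Choose $\theta=G^2/(2p)$. Theorem 4.4 gives $\mathbb E\|\tilde g\|^2\le2G^2$, at cost at most

$$11d\tau+64\rho p\sum_{t=0}^{p-1}\frac1{\tau+t}\le11\max\{d,\rho p\}+128\rho p\ln(1+p/\tau)=O(W).$$

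By Lemma B.2, a small enough $\varepsilon>0$ gives cost $O(W)$, second moment at most $3G^2$, and bias at most $\delta/(4R)$.

Run $T$ steps of projected SGD from zero with step size $R/(G\sqrt{3T})$. Telescoping the squared distance to a minimizer bounds the expected error of the average iterate by $GR\sqrt{3/T}+\delta/2$. Taking $T=\lceil12G^2R^2/\delta^2\rceil$ proves (a).

For the lower bounds, put $K=d/2$ and $\gamma=9\delta/R$, and write $s=(s_1,\dots,s_{p/2})$ with $s_j\in\{\pm1\}^m$. We construct linear networks whose objective is $F_s$ on the first $K$ parameters. Since $\gamma R/8>\delta$, Lemma B.1 shows that a successful method needs more than $K/(4\mu^2)$ measurements for some $s$. Unused activation coordinates are set to zero.

**Step 2: The term $d$, and loss-only methods.** Use a scalar activation, with $h_0=0$ and $\psi(h)=h$. For $k\le p/2$, block $k$ adds $G\langle y_k,x_k\rangle/\sqrt{2d}$, where the sample consists of independent $y_k\sim\mathcal N(\mu s_k,I_m)$. The other blocks are identities.

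With $\mu=2\gamma/G\le1$, the objective is $F_s$ and Assumption 4.1 holds even with $\rho=1$. Each call reveals at most one functional of one sample. The cost therefore exceeds $dG^2/(32\gamma^2)$.

A loss evaluation also reveals one functional. It either repeats a known value or costs more than $p/2$. This proves (c).

**Step 3: The logarithmic term.** Define

$$H=\sum_{t=1}^{p/2}\frac1{\tau+t},\qquad \sigma_t=\frac1{(\tau+t)\sqrt H}\quad(1\le t\le p/2).$$

Since $\sum_t(\tau+t)\sigma_t^2=1$, we have

$$\sum_t\sigma_t=\sqrt H,\qquad\sum_tt\sigma_t^2\le1,\qquad\sum_t\sigma_t^2\le1/\tau.\tag{5}$$

Take a reader network with $\alpha^2=\rho G^2/(3d)$. For $1\le j,t\le p/2$, each sample independently draws

$$w_{j+t,j}=\frac{\sigma_t}{\sqrt m}\,y_{j+t,j},\qquad y_{j+t,j}\sim\mathcal N(\mu s_j,I_m).$$

All other $w_{k,j}$ are zero. By (4), choosing $\mu^2=8\gamma^2/(\alpha^2Hp)$ makes the objective $F_s$. The restriction on $\delta$ gives $\gamma\le\alpha/2$, and hence $\mu^2Hp/2\le1$.

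At most $t$ pairs $(j,j+t)$ straddle any cut. Equations (4) and (5) therefore give

$$\begin{aligned}\mathbb E\|c_k\|^2&\le\tfrac14\Big(1+\sum_tt\sigma_t^2+\mu^2Hp/2\Big)\le1,\\ \mathbb E\|A_{k,j}\|_F^2&\le\alpha^2(m+2)\le\rho G^2/p,\\ \mathbb E\|g\|^2&\le\frac{\alpha^2}4\Big(\frac p{2\tau}+1\Big)\le G^2.\end{aligned}$$

The last line uses $\rho\le m\tau$ and $\rho\le d$. Thus Assumption 4.1 holds. Moreover $\mathbb E\|A_{k,j}\|^2\le3\alpha^2$, which equals $G^2/p$ when $\rho=m$.

A call to block $k$ reveals one functional of $(y_{k,j})_j$. These are subvectors of $\mathcal N(\mu s,I_K)$ vectors that are independent across blocks and samples. The cost therefore exceeds

$$\frac K{4\mu^2}=\frac{\rho pH\,G^2}{192\gamma^2}.$$

Finally, $H\ge\ln(1+p/(4\tau))\ge\frac14\ln(1+p/\tau)$. The larger of the bounds in Steps 2 and 3 proves (b). ∎

### C.5 Proof of Theorem 4.7

**Step 1: One fit.** Fix $\xi$. For a node $(a,b]$ of the recursion, let $z_b$ be the gradient of its readout at $h_b$, and put

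$$\mathcal E(a,b)=\sum_{a<j\le b}\|A_{b,j}^\top z_b-g_j\|^2.$$

Condition on $z_b$, and define

$$B=[A_{k,j}]_{a<j\le k},\qquad \omega=(A_{b,j}^\top z_b-g_j)_{a<j\le k},\qquad e_i=B^\top(z^i-c_k).$$

Then $t=Bu$, and (1) gives $\langle z^i,t\rangle-y=\langle e_i-\omega,u\rangle$. For any fixed $v$, Gaussian fourth moments give

$$\mathbb E\big[\langle v,u\rangle^2\|Bu\|^2\big]=\|v\|^2\|B\|_F^2+2\|Bv\|^2\le\|v\|^2/\lambda.$$

Conditionally on $z^i$, it follows that

$$\begin{aligned}\mathbb E\|z^{i+1}-c_k\|^2&\le\|z^i-c_k\|^2-2\lambda\langle e_i,e_i-\omega\rangle+\lambda\|e_i-\omega\|^2\\&=\|z^i-c_k\|^2-\lambda\|e_i\|^2+\lambda\|\omega\|^2.\end{aligned}\tag{6}$$

Summing over $i$ and applying Jensen's inequality yields

$$\mathbb E\,\mathcal E(a,k)\le\|\omega\|^2+\frac{\|c_k\|^2}{\lambda M}.$$

**Step 2: Summing over the recursion.** The right child keeps the readout, so $\mathcal E(a,b)=\|\omega\|^2+\mathcal E(k,b)$. Inherited errors are therefore not amplified. After averaging over $\xi$, a split adds at most $3\rho G^2(k-a)/(pM)$ to the total error.

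The root has error zero, and the lengths $k-a$ sum to $p/2$ on each of the $\Lambda$ levels. With $\bar g_j=P_j^\top z_j$, the errors at the leaves sum to $\|\bar g-g\|^2$. This proves the error bound in (a).

Each level of fits costs $2M(p+1)$ calls, the leaves cost $2q(p+1)$, and advancing the activation costs $p$.

**Step 3: Debiasing.** Put $M_0=\lceil9\rho\Lambda^2\rceil$. For $0\le i<\Lambda$, let $g^{(i)}$ be the vector $\bar g$ from a run with $M=2^iM_0$. Let $g^{(\Lambda)}=g$, whose projections are computed by exact grouping.

For $1\le\ell\le\Lambda$, with probability $2^{-\ell}$ set

$$\tilde g=g^{(0)}+2^\ell\big(g^{(\ell)}-g^{(\ell-1)}\big).$$

With the remaining probability set $\tilde g=g^{(0)}$. The projections of $\tilde g$ need at most three successive runs with the same directions $u_{j,i}$.

Given $\xi$ and all the $g^{(i)}$, the mean of $\tilde g$ is $g$. Writing $V=3\rho G^2\Lambda/(2M_0)$, part (a) gives $\mathbb E\|g^{(i)}-g^{(i-1)}\|^2\le6V2^{-i}$. Hence $\mathbb E\|\tilde g-g\|^2\le6\Lambda V\le G^2$.

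The runs of Algorithm 2 have expected cost $O(pq+pM_0\Lambda^2)$. Exact grouping costs $O(qp^2)$ and is used with probability $1/p$. ∎

### C.6 Proof of Corollary 4.8

Let $q\le m$. We have $\|\nabla F\|\le G$ and $\mathbb E\|\tilde g\|^2\le2G^2$. Given the current iterate and $\tilde g$, Gaussian moments give

$$\mathbb E\gamma_j^2\le\|\tilde g_j\|^2,\qquad \mathbb E\|\hat g_j\|^2\le\frac{3m}q\|\tilde g_j\|^2,\qquad \mathbb E\langle\nabla_jF,\hat g_j\rangle^2\le3G^2\|\tilde g_j\|^2.$$

Let $v_j$ denote the value before the update. Replacing the updated factor by $1/(\sqrt{\beta v_j}+G)$ changes it by at most $\sqrt{1-\beta}\,|\gamma_j|/G^2$. Put $U=\sum_jv_j$. Smoothness, unbiasedness and Cauchy–Schwarz give, conditionally on the past,

$$\mathbb EF(x^{t+1})\le F(x^t)-\frac{\eta\|\nabla F(x^t)\|^2}{\sqrt U+G}+4\eta G\sqrt{1-\beta}+\frac{3L\eta^2m}q.$$

Since $\mathbb EU\le2G^2$, another application of Cauchy–Schwarz gives

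$$\big(\mathbb E\|\nabla F(x^t)\|\big)^2\le3G\,\mathbb E\frac{\|\nabla F(x^t)\|^2}{\sqrt U+G}.$$

Telescoping yields

$$\frac1T\sum_{t<T}\big(\mathbb E\|\nabla F(x^t)\|\big)^2\le3G\Big(\frac\Delta{\eta T}+\frac{3L\eta m}q+4G\sqrt{1-\beta}\Big).$$

The right side is at most $\delta^2$ for

$$\eta=\frac{q\delta^2}{27GLm},\qquad\sqrt{1-\beta}=\frac{\delta^2}{36G^2},\qquad T=\Big\lceil\frac{243\,G^2L\Delta m}{q\delta^4}\Big\rceil.$$

The ceiling affects only the constant, because $\delta<G$ and $\delta^2<2L\Delta$. Take $q=\min\{m,\lceil\rho\Lambda^4\rceil\}$ and multiply $T$ by the cost in Theorem 4.7(b). ∎
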